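# NESTED THERMODYNAMIC INTEGRATION: THE MARGINAL LIKELIHOOD IS LOG-CONCAVE IN THE RANK FOR THREE GAUSSIAN FACTORIZATION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The order of a Bayesian matrix factorization is usually chosen by estimating the marginal likelihood at a few ranks and reading off the peak. This leaves open whether a higher peak lies at a rank that was not tried. In this study, we prove that the marginal likelihood is log-concave in the rank, for every data matrix, in three real models with Gaussian noise and fixed hyperparameters. These are symmetric factorization with a Gaussian prior, factorization with a uniform orthonormal dictionary, and probabilistic PCA with a matrix Student prior on the scale of the noise. In these models, the first local maximum is global, and two Bayes factors bound the evidence of all other ranks. The proof couples the posteriors of all ranks so that each is a rank-one update of the previous one. For the symmetric model, the coupling also gives a single stochastic gradient chain per temperature that estimates all the marginal likelihoods consistently. We finally show that Poisson non-negative matrix factorization behaves differently: its first local maximum can be worse than the global one by an arbitrary factor.

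***Index Terms***— Bayesian model selection, Thermodynamic integration, Matrix factorization, Log-concavity, Lyapunov exponents

## 1. INTRODUCTION

Choosing the rank $R$ of a factorization is a basic model selection problem. For a data matrix $X$, its Bayesian solution is

$$R^\star=\arg\max_R\,p(X|R),\qquad p(X|R)=\int p(X|\theta,R)\,p(\theta|R)\,d\theta, \tag{1}$$

where $\theta$ collects the factors, and ties are resolved in favor of the smaller rank.

Şimşekli, Badeau, Richard and Cemgil [1] proposed Stochastic Thermodynamic Integration (STI), which estimates one of these integrals from data subsamples. They run STI separately on a list of ranks and select the mode of the resulting curve. In their speech experiment, the list is $2^5,\dots,2^9$, and the curve rises until $2^8$ and then falls. Concluding that $R^\star$ has been located requires an assumption on the *shape* of $R\mapsto p(X|R)$. No gain in the accuracy of the individual integrals can replace this assumption.

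The literature has concentrated on the individual integrals. It offers Laplace approximations [2], sampling schemes [3], a closed form under a special prior [4], and large-sample expansions [5, 6]. Large-dimensional limits are known at fixed rank [7], and Langevin sampling has been analyzed near the optimum of a model with the correct rank and small noise [8]. These works do not give an inequality between different ranks that holds for every data set.

In this study, we prove such an inequality. For three models with Gaussian noise and fixed hyperparameters, specified in Section 2.1, we show that

$$p(X|R)^2\;\ge\;p(X|R-1)\,p(X|R+1). \tag{2}$$

There is no condition on the dimensions, the noise level, or the spectrum of $X$, and the data need not come from the model. The Bayes factor of each additional component is therefore at most that of the previous one. We also show that Eq. 2 is not a general feature of low-rank models. It fails for independent Gaussian priors on both factors, and even unimodality fails for the non-negative matrix factorization (NMF) model of [1].

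The closest earlier results that we know of are commutative. Newton's inequalities [9] give the analogue of Eq. 2 for variable selection in an orthogonal design. Borell's inequality [10] gives Eq. 2 for our first model when $X$ is a scalar, and Turán-type inequalities are known for the scalar Kummer function [11]. For matrices, the integrals run over non-convex sets of fixed rank. Their unitary counterparts have determinant formulas (see [12]), whereas we work over the reals and use no closed form for the matrix integrals.

Our proof is dynamical, and several of its ingredients are known. The triangular drift in Eq. 8 is of the type used by Oja and Karhunen [13] for online PCA. Adding independent columns to a Wishart process goes back to Bru [14]. Expressing sums of Lyapunov exponents as averages over Grassmannians is standard for random matrix products [15, 16]. Our contribution is to show that these constructions reproduce the exact posteriors of all ranks at once, and to deduce Eq. 2 from this.

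## 2. TECHNICAL BACKGROUND

### 2.1. Low-Rank Models

We write $\mathbb I$ for an identity matrix, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\preceq$ for the positive semidefinite order. In each model, $W\in\mathbb R^{I\times R}$, and the noise level $\sigma>0$ and the other hyperparameters do not depend on $R$. Rank zero means pure noise.

**(M1) Symmetric factorization.** The columns of $W$ are i.i.d. $\mathcal N(0,\Lambda^{-1})$, with any $\Lambda\succ0$. We observe $X=WW^\top+\sigma Z$, where $Z$ is symmetric with independent entries $Z_{ij}\sim\mathcal N(0,1+\delta_{ij})$ for $i\le j$. All $R\ge0$ are admissible. We set $P=WW^\top$.

**(M2) Orthonormal dictionary.** The matrix $W$ is uniform among those with orthonormal columns. The rows of $H\in\mathbb R^{R\times J}$ are i.i.d. $\mathcal N(0,\Sigma)$, with any $\Sigma\succeq0$. We observe $X=WH+\sigma Z$, where $Z$ has i.i.d. standard Gaussian entries. The admissible ranks are $0\le R\le I$. We set

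$$P=WW^\top,\qquad A=\tfrac12X\big(\sigma^{-2}\mathbb I-(\sigma^2\mathbb I+\Sigma)^{-1}\big)X^\top .$$

The choice $\Sigma\propto\mathbb I$ gives isotropic Bayesian PCA [17]. Other choices give Gaussian process activations or reduced-rank regression.

**(M3) Probabilistic PCA.** We observe $X=\sigma(WH+Z)$, where $H\in\mathbb R^{R\times J}$ and $Z$ have i.i.d. standard Gaussian entries. The prior is $p(W|R)\propto\det(\mathbb I+W^\top W)^{-\nu/2}$, with a fixed integer $\nu>I$. The admissible ranks are $0\le R\le\nu-I$. We set

$$P=W(\mathbb I+W^\top W)^{-1}W^\top,\qquad A=XX^\top/(2\sigma^2).$$

We denote the successive Bayes factors by $\mathrm{BF}_R=p(X|R)/p(X|R-1)$.

### 2.2. Thermodynamic Integration

For (M1), the log-likelihood relative to rank zero is $\ell(P)=\langle X,P\rangle/(2\sigma^2)-|P|^2/(4\sigma^2)$. The power posterior [18] at temperature $t\in[0,1]$ is

$$\pi_R(W)\propto\exp\Big(\tfrac12\operatorname{tr}(W^\top SW)-\tfrac\tau4|WW^\top|^2\Big),\qquad \tau=t/\sigma^2,\quad S=\tau X-\Lambda. \tag{3}$$

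Thermodynamic integration rests on the identity

$$\log\frac{p(X|R)}{p(X|0)}=\int_0^1f_R(t)\,dt,\qquad f_R(t)=\mathbb E_{\pi_R}\,\ell(P). \tag{4}$$

STI approximates this integral by the trapezoidal rule. It estimates $f_R(t)$ with stochastic gradient Langevin dynamics [19], which discretizes

$$dW_s=(S-\tau W_sW_s^\top)W_s\,ds+\sqrt2\,dB_s. \tag{5}$$

Here $B$ is a standard matrix Brownian motion.

## 3. NESTED THERMODYNAMIC INTEGRATION

### 3.1. The Shape of the Marginal Likelihood

Our main result is the following.

**Theorem 1.** *Consider (M1), (M2) or (M3) with any fixed hyperparameters. Then Eq. 2 holds for every data matrix $X$ and all admissible ranks $R-1,R,R+1$. The inequality is strict, except in (M2) when $A$ is a multiple of $\mathbb I$.*

All proofs are given in the supplementary document, which follows the references. Theorem 1 reduces the global problem in Eq. 1 to a local one.

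**Corollary 1.** *In (M1)–(M3), for every $X$, the following hold.*

1. *$R^\star$ is the first $R$ with $\mathrm{BF}_{R+1}\le1$, or the largest admissible rank if there is no such $R$. It is determined by $\mathcal O(\log(R^\star+2))$ comparisons of a Bayes factor with $1$.*
2. *If $\mathrm{BF}_r\ge c$ and $\mathrm{BF}_{r+1}\le1/c$ for some $c>1$, then*
$$\sum_{R\ne r}p(X|R)\le\frac{2}{c-1}\,p(X|r).$$
3. *Under any log-concave prior on the rank, the posterior of the rank is log-concave.*

The sum in the second statement covers all admissible ranks. An asymptotic analysis at three fixed ranks can therefore establish consistency of a search over all ranks, including those that grow with the dimension.

### 3.2. Nested Posteriors

Deleting a column from a posterior sample of rank $R$ does not give a posterior sample of rank $R-1$, since the remaining columns have adapted to the deleted one. Nevertheless, the posteriors can be nested.

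**Theorem 2.** *Consider (M1), (M2) or (M3), any $X$, and any admissible rank $M$.*

1. *There are random matrices $0=P_0\preceq P_1\preceq\dots\preceq P_M$ such that $P_R$ has the posterior law of $P$ at rank $R$, and every $P_R-P_{R-1}$ has rank at most one.*
2. *Each $\mathrm{BF}_R$, and the selected rank $R^\star$, is non-decreasing in the order $\preceq$. This holds as a function of $X$ in (M1), and as a function of $A$ in (M2) and (M3).*

The mechanism is easiest to see in (M2). For a symmetric $n\times n$ matrix $A$, consider the linear Stratonovich equation

$$d\mathcal G_s=2A\,\mathcal G_s\,ds+\sqrt2\sum_{i<j}E_{ij}\,\mathcal G_s\circ dB^{ij}_s,\qquad \mathcal G_0=\mathbb I, \tag{6}$$

where $E_{ij}=e_ie_j^\top-e_je_i^\top$. Take $n=I$ and the matrix $A$ of (M2). For every $R$, the span of the first $R$ columns of $\mathcal G_s$ turns out to be a Langevin diffusion for the posterior of rank $R$. If $\chi_1(A)\ge\chi_2(A)\ge\cdots$ are the Lyapunov exponents of Eq. 6, we obtain

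$$\log\mathrm{BF}_R=-\tfrac12\log\det(\mathbb I+\Sigma/\sigma^2)+\int_0^1\frac{\chi_R(\beta A)}{2\beta}\,d\beta. \tag{7}$$

Thus the $R$-th Bayes factor is a thermodynamic integral of the $R$-th Lyapunov exponent, and the Bayes factors inherit the order of the exponents. In (M1) the dynamics is nonlinear, but a $2\times2$ linear equation is hidden between the ranks $R-1$ and $R+1$.

### 3.3. One Chain for All Ranks

In (M1), the coupling is realized by a small change to the Langevin update. Let $\hat X^{(k)}$ be i.i.d. bounded symmetric matrices with mean $X$. For example, we can keep $N_s$ random entries of the upper triangle of $X$, rescale, and symmetrize. Starting from zero, we update the columns $w_1,\dots,w_M$ by

$$w_r^{(k+1)}=w_r^{(k)}+\epsilon\Big(\tau\hat X^{(k)}-\Lambda-\tau P^{(k)}_{r-1}-\tau P^{(k)}_r\Big)w_r^{(k)}+\eta_r^{(k)}, \tag{8}$$

where $P_r^{(k)}=\sum_{j\le r}w_j^{(k)}w_j^{(k)\top}$, and the $\eta_r^{(k)}\sim\mathcal N(0,2\epsilon\mathbb I)$ are independent. For every $R\le M$, we set

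$$\hat f_R(t)=\frac1K\sum_{k=0}^{K-1}\Big(\frac{\langle\hat X^{(k)},P_R^{(k)}\rangle}{2\sigma^2}-\frac{|P_R^{(k)}|^2}{4\sigma^2}\Big). \tag{9}$$

Let $\hat{\mathcal L}_R$ be the trapezoidal sum of these values on the grid $t_i=i/T$.

**Theorem 3.** *In (M1), fix $X$, $M$ and $\delta>0$, and take $K=\lceil s/\epsilon\rceil$. Then*

$$\lim_{T\to\infty}\ \limsup_{s\to\infty}\ \limsup_{\epsilon\to0}\ \mathbb P\Big(\max_{R\le M}\Big|\hat{\mathcal L}_R-\log\frac{p(X|R)}{p(X|0)}\Big|>\delta\Big)=0 .$$

For diagonal $\Lambda$, one step of Eqs. 8 and 9 costs $\mathcal O(N_sM+IM^2)$ operations for all ranks together. Separate chains for the ranks $1,\dots,M$ cost a factor of order $M$ more per step. Since a column never influences the earlier ones, new ranks can be appended to a stored run. Theorem 3 is a consistency statement, and we do not claim a rate.

## 4. MODELS WITHOUT LOG-CONCAVITY

The likelihoods in this section are log-concave in the product $WH$. They show that this property alone does not imply Theorem 1.

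### 4.1. Independent Gaussian Factors

Let $X=WH+\sigma Z$, where all entries of $W$, $H$ and $Z$ are independent standard Gaussians. Take $I=J=1$ and $X=0$. We can write $(2\pi(\sigma^2+y))^{-1/2}=\int_0^\infty e^{-uy}\rho(u)\,du$ with $\rho>0$. Averaging over $y=|W|^2$ gives

$$p(0|R)=\int_0^\infty(1+2u)^{-R/2}\rho(u)\,du,$$

which is strictly log-*convex* in $R$ by the Cauchy–Schwarz inequality.

### 4.2. Non-negative Matrix Factorization

In the NMF model of [1, 20], the entries of $W$ and $H$ are independent exponential variables, and $X_{ij}$ is Poisson with mean $(WH)_{ij}$. Here, stopping at the first peak can fail badly.

**Theorem 4.** *For every $\kappa>1$, there are a $2\times2$ count matrix $X$, a common mean for the exponential priors, and a rank $R'>6$ such that*

$$\kappa\,p(X|6)\;\le\;\max_{1\le R\le5}p(X|R)\;\le\;p(X|R')/\kappa .$$

The first local maximum is then at a rank of at most five, and its evidence is smaller than that of $R'$ by a factor of at least $\kappa$. The example is a constant matrix whose entries are large for the prior. Small ranks explain its structure, and large ranks explain its magnitude. The example uses ranks that exceed the number of rows, as does the largest model in the speech experiment of [1]. It does not show that the ranks selected in that experiment are wrong.

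## 5. CONCLUSION

In this study, we proved that the marginal likelihood is log-concave in the rank, for every data matrix, in three Gaussian factorization models with fixed hyperparameters. In these models, local search solves the Bayesian order selection problem exactly. We also showed that the posteriors of different ranks are nested, and that in the symmetric model one chain per temperature estimates all of their marginal likelihoods consistently. For Poisson NMF, a peak need not be global. Our results do not cover hyperparameters that are integrated out or tuned separately for each rank.

---

# SUPPLEMENTARY DOCUMENT

We use the ergodic theorem for diffusions in the following form (see [21, Ch. 4]). Consider a non-explosive elliptic diffusion with smooth coefficients, on $\mathbb R^d$ or on a compact connected manifold, with an invariant probability measure $\pi$. From every starting point, the time averages of a continuous $\pi$-integrable function converge almost surely to its $\pi$-mean.

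For a sequence $(z_R)$, we write $\mathsf D_Rz=2z_R-z_{R-1}-z_{R+1}$.

## S1. Coupling the Ranks in (M1)

Let $S$ be symmetric, and assume that $\tau>0$, or that $\tau=0$ and $S\prec0$. Define $\pi_R$ by the density in Eq. 3. The drift $b(W)=(S-\tau WW^\top)W$ of Eq. 5 is the gradient of $\log\pi_R$, and $\langle W,b(W)\rangle\le\|S\|\,|W|^2$. Hence Eq. 5 does not explode, and the ergodic theorem applies with $\pi=\pi_R$.

A *Gram process of rank $R$* is a process $W_sW_s^\top$, where $W$ has $R$ columns and solves Eq. 5 from a deterministic starting point, for some Brownian motion.

**Lemma 1.** *Let $V$ have $k\ge0$ columns and solve Eq. 5 with Brownian motion $B$. Let $F$ have $l$ columns and solve*

$$dF=(S-2\tau VV^\top-\tau FF^\top)F\,ds+\sqrt2\,dB', \tag{10}$$

*where $[B,B']$ is a standard Brownian motion and both starting points are deterministic. Then $[V,F]\,O$ solves Eq. 5 for an adapted orthogonal matrix $O_s$ with $O_0=\mathbb I$. In particular, $VV^\top+FF^\top$ is a Gram process of rank $k+l$.*

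*Proof.* The inner product of $F$ with its drift is at most $\|S\|\,|F|^2$, so $F$ does not explode. Put $Y=[V,F]$. The drift of $Y$ minus $b(Y)$ equals

$$\big[\,\tau FF^\top V,\ -\tau VV^\top F\,\big]=Y\Omega,\qquad \Omega=\tau\begin{pmatrix}0&-V^\top F\\F^\top V&0\end{pmatrix}.$$

Let $\dot O=-\Omega O$ with $O_0=\mathbb I$. Since $\Omega$ is skew-symmetric, $O$ is orthogonal, and therefore $b(Y)O=b(YO)$. Since $O$ has finite variation,

$$d(YO)=b(YO)\,ds+\sqrt2\,[dB,dB']\,O.$$

By Lévy's characterization, $\int[dB,dB']\,O$ is a standard Brownian motion. ∎

The next lemma produces two processes of rank $R$ between a process of rank $R-1$ and a process of rank $R+1$.

**Lemma 2.** *Let $\tau>0$ and $m_R=\mathbb E_{\pi_R}|W|^2$, with $m_0=0$. Then $\mathsf D_Rm\ge0$ for every $R\ge1$.*

*Proof.* Apply Lemma 1 with $k=R-1$ and $l=2$. Put $\Gamma_s=F_s^\top F_s$, and solve the $2\times2$ linear equation

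$$\dot G=\tau\big(\Gamma-\tfrac12(\operatorname{tr}\Gamma)\,\mathbb I\big)G,\qquad G_0=\mathbb I .$$

Its coefficient has trace zero, so $\det G_s=1$.

Fix a unit vector $a\in\mathbb R^2$, and set $u_s=G_sa/|G_sa|$ and $v_s=F_su_s$. Since $u^\top\Gamma u=|v|^2$, we have

$$\dot u=\tau\big(\Gamma u-|v|^2u\big),\qquad \frac{d}{ds}\log|G_sa|=\tau\big(|v|^2-\tfrac12|F|^2\big). \tag{11}$$

In $dv=(dF)u+F\dot u\,ds$, the two terms $\mp\tau F\Gamma u$ cancel. This leaves

$$dv=(S-2\tau VV^\top-\tau vv^\top)v\,ds+\sqrt2\,dB'u .$$

As $u$ is an adapted unit vector, $[B,\int dB'u]$ is a standard Brownian motion. Thus $v$ solves Eq. 10 with $l=1$. By Lemma 1, $VV^\top+vv^\top$ is a Gram process of rank $R$.

Let $v$ and $v'$ be the processes obtained from $a=e_1$ and $a=e_2$. Hadamard's inequality gives $|G_se_1|\,|G_se_2|\ge\det G_s=1$. By Eq. 11, on every path and for every $s$,

$$\int_0^s\big(|v|^2+|v'|^2-|F|^2\big)\ge0 .$$

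The integrand equals

$$\operatorname{tr}(VV^\top+vv^\top)+\operatorname{tr}(VV^\top+v'v'^\top)-\operatorname{tr}(VV^\top)-\operatorname{tr}(VV^\top+FF^\top).$$

These are the traces of Gram processes of ranks $R$, $R$, $R-1$ and $R+1$. We divide by $s$ and apply the ergodic theorem to each of them. ∎

## S2. Proof of Theorem 1 for (M1)

We integrate along a path that shrinks the prior to a point. Let $\tau=\sigma^{-2}$. For $\xi\ge0$, define

$$z_R(\xi)=\log\mathbb E\,e^{\ell(WW^\top)},$$

where the columns of $W$ are i.i.d. $\mathcal N(0,(\Lambda+\xi\mathbb I)^{-1})$. Then $z_R(0)=\log(p(X|R)/p(X|0))$. Differentiating under the integral gives

$$z_R'(\xi)=\tfrac R2\operatorname{tr}(\Lambda+\xi\mathbb I)^{-1}-\tfrac12m_R,$$

where $m_R$ is computed with $S=\tau X-\Lambda-\xi\mathbb I$. The first term is linear in $R$. By Lemma 2, $\mathsf D_Rz(\xi)$ is therefore non-increasing in $\xi$. It suffices to show that it is positive for large $\xi$.

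We have $\ell\le\tau|X|^2/4$, and $\mathbb E|\ell|^j=\mathcal O(\xi^{-j})$ for each $j$. Taylor's formula gives

$$z_R(\xi)=\tfrac\tau2\,\mathbb E\langle X,P\rangle+\tfrac{\tau^2}8\operatorname{Var}\langle X,P\rangle-\tfrac\tau4\,\mathbb E|P|^2+\mathcal O(\xi^{-3}).$$

Since $\langle X,P\rangle$ is a sum of $R$ i.i.d. terms, the first two terms are linear in $R$. Moreover,

$$\mathbb E|P|^2=R\,\mathbb E|w_1|^4+R(R-1)\operatorname{tr}(\Lambda+\xi\mathbb I)^{-2}.$$

Hence $\mathsf D_Rz(\xi)=\tau I/(2\xi^2)+\mathcal O(\xi^{-3})$, which is positive for large $\xi$. We conclude that $\mathsf D_Rz(0)>0$. ∎

## S3. Proof of Theorem 1 for (M2) and (M3)

Let $d\Pi$ be the uniform probability measure on the orthogonal projections of rank $R$ in $\mathbb R^n$. For a symmetric $n\times n$ matrix $A$, put

$$b_R(A)=\int e^{\operatorname{tr}A\Pi}\,d\Pi,\qquad \gamma_R(d\Pi)=\frac{e^{\operatorname{tr}A\Pi}\,d\Pi}{b_R(A)},\qquad a_R(A)=\mathbb E_{\gamma_R}\operatorname{tr}A\Pi .$$

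**Lemma 3.** *Choose any $R$ columns of the solution of Eq. 6. The projection $\Pi_s$ onto their span is an ergodic diffusion with invariant law $\gamma_R$. The volume of the parallelepiped that they span is $\exp\big(2\int_0^s\operatorname{tr}A\Pi\big)$.*

*Proof.* The matrix $\mathcal G_s$ is invertible, so the columns remain independent. If a matrix $Y$ of full column rank moves by $\dot Y=NY$, then the projection onto its span and its volume satisfy

$$\dot\Pi=(\mathbb I-\Pi)N\Pi+\Pi N^\top(\mathbb I-\Pi),\qquad \frac{d}{ds}\,\tfrac12\log\det(Y^\top Y)=\operatorname{tr}N\Pi .$$

For $N=E_{ij}$, the right-hand sides are $[E_{ij},\Pi]$ and $0$. For $N=2A$, they are $2[[A,\Pi],\Pi]$ and $2\operatorname{tr}A\Pi$. The Stratonovich chain rule now gives the volume formula, and

$$d\Pi=2[[A,\Pi],\Pi]\,ds+\sqrt2\sum_{i<j}[E_{ij},\Pi]\circ dB^{ij}.$$

Let $\mathcal E_{ij}$ be the vector field $\Pi\mapsto[E_{ij},\Pi]$, and let $h(\Pi)=\operatorname{tr}A\Pi$. Then $\mathcal E_{ij}h=\langle E_{ij},[A,\Pi]\rangle$. Every skew-symmetric $\Omega$ satisfies $\sum_{i<j}\langle E_{ij},\Omega\rangle E_{ij}=2\Omega$. Hence the drift is $\sum_{i<j}(\mathcal E_{ij}h)\,\mathcal E_{ij}$, and the generator is

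$$g\;\mapsto\;\sum_{i<j}e^{-h}\,\mathcal E_{ij}\big(e^h\,\mathcal E_{ij}g\big).$$

The fields $\mathcal E_{ij}$ generate rotations, so they preserve $d\Pi$ and span every tangent space. The generator is therefore elliptic and symmetric with respect to $\gamma_R$. The Grassmannian is compact and connected, so the ergodic theorem applies. The cases $R=0$ and $R=n$ are trivial. ∎

**Lemma 4.** *For $1\le R\le n-1$, we have $b_R(A)^2\ge b_{R-1}(A)\,b_{R+1}(A)$. The inequality is strict unless $A$ is a multiple of $\mathbb I$.*

*Proof.* Let $\mathcal U$ be the span of the first $R-1$ columns of $\mathcal G_s$, and write $\mathrm{vol}$ for the volume spanned by a set of columns. The distance from column $R+1$ to the span of the first $R$ columns is at most its distance to $\mathcal U$. Equivalently,

$$\frac{\mathrm{vol}\{1,\dots,R+1\}}{\mathrm{vol}\{1,\dots,R\}}\le\frac{\mathrm{vol}\{1,\dots,R-1,R+1\}}{\mathrm{vol}\{1,\dots,R-1\}} .$$

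We take logarithms, divide by $s$, and use Lemma 3. This gives $\mathsf D_Ra(A)\ge0$ for every symmetric $A$.

Now put $z_R(\beta)=\log b_R(\beta A)$. Then $z_R(0)=0$ and $z_R'(\beta)=a_R(\beta A)/\beta$ for $\beta>0$. Hence $\mathsf D_Rz(\beta)$ is non-decreasing in $\beta$, and $\mathsf D_Rz(1)\ge0$.

For strictness, let $u_1,\dots,u_n$ be a uniform orthonormal basis. The variables $u_r^\top Au_r$ are exchangeable and have a constant sum. If $\omega$ is their common variance, then the sum of $R$ of them has variance $\omega R(n-R)/(n-1)$. The cumulant expansion gives

$$\mathsf D_Rz(\beta)=\beta^2\omega/(n-1)+\mathcal O(\beta^3).$$

We have $\omega>0$ unless $A$ is a multiple of $\mathbb I$. Monotonicity in $\beta$ completes the proof. ∎

**Model (M2).** Given $W$, the rows of $W^\top X$ are i.i.d. $\mathcal N(0,\sigma^2\mathbb I+\Sigma)$, and the component of $X$ orthogonal to $W$ is independent noise. Therefore, with $n=I$,

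$$p(X|R)=p(X|0)\,\det(\mathbb I+\Sigma/\sigma^2)^{-R/2}\,b_R(A), \tag{12}$$

and the posterior law of $P$ is $\gamma_R$. Lemma 4 gives the claim.

By Lemma 3, every set of $R$ columns of $\mathcal G_s$ has the volume growth rate $2a_R(A)$. This is then the growth rate of the $R$-th exterior power of $\mathcal G_s$. Hence $\chi_R=2(a_R-a_{R-1})$, and Eq. 7 follows from the formula for $z_R'$.

**Model (M3).** Let $G_1\in\mathbb R^{I\times R}$ and $G_2\in\mathbb R^{(\nu-I)\times R}$ be independent standard Gaussian matrices. Integrating over the Wishart law of $G_2^\top G_2$ shows that $W=G_1(G_2^\top G_2)^{-1/2}$ has the density

$$\frac{\det(\mathbb I+W^\top W)^{-\nu/2}}{N_R(\nu)},\qquad N_R(\nu)=\pi^{IR/2}\prod_{i=0}^{R-1}\frac{\Gamma((\nu-I-i)/2)}{\Gamma((\nu-i)/2)},$$

where $\Gamma$ now denotes the gamma function. This density is the prior of (M3). Furthermore,

$$P=G_1(G_1^\top G_1+G_2^\top G_2)^{-1}G_1^\top$$

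is the upper left $I\times I$ block of a uniform projection of rank $R$ in $\mathbb R^\nu$.

The columns of $X$ given $W$ are i.i.d. $\mathcal N(0,\sigma^2(\mathbb I+WW^\top))$, and $(\mathbb I+WW^\top)^{-1}=\mathbb I-P$. Hence

$$p(X|W)=p(X|0)\,\det(\mathbb I+W^\top W)^{-J/2}\,e^{\operatorname{tr}AP}.$$

The determinant changes $\nu$ into $\nu+J$ in the prior. With $n=\nu+J$, and with $A\oplus0$ denoting $A$ padded by zeros, we obtain

$$p(X|R)=p(X|0)\,c_R\,b_R(A\oplus0),\qquad c_R=N_R(\nu+J)/N_R(\nu). \tag{13}$$

The posterior law of $P$ is that of the upper left block of $\Pi\sim\gamma_R$.

It remains to show that $c_R$ is strictly log-concave. With $y=(\nu-I-R+1)/2>0$,

$$\frac{c_R}{c_{R-1}}=\frac{\Gamma(y+J/2)\,\Gamma(y+I/2)}{\Gamma(y)\,\Gamma(y+I/2+J/2)} .$$

The digamma function is strictly concave, so this ratio is strictly increasing in $y$. It is therefore strictly decreasing in $R$. Together with Lemma 4, this proves the claim. ∎

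## S4. Proofs of Corollary 1 and Theorem 2

**Corollary 1.** By Theorem 1, $\mathrm{BF}_R$ is non-increasing in $R$. A maximizer exists in (M1), because $p(X|R)\to0$ as $R\to\infty$ by dominated convergence. The first statement follows by doubling and bisection. The assumptions of the second statement give $p(X|r\pm j)\le c^{-j}p(X|r)$, and we sum over $j\ge1$. The third holds because a product of log-concave sequences is log-concave. ∎

**Theorem 2.** For (M1), consider the triangular system

$$dw_r=(S-\tau P_{r-1}-\tau P_r)\,w_r\,ds+\sqrt2\,dB_r,\qquad P_r=\sum_{j\le r}w_jw_j^\top,\qquad w_r(0)=0, \tag{14}$$

with independent Brownian motions $B_1,\dots,B_M$. The equation for $w_r$ is Eq. 10 with $l=1$ and $VV^\top=P_{r-1}$. By Lemma 1 and induction on $r$, a rotation of $[w_1,\dots,w_r]$ solves Eq. 5, with a Brownian motion built from $B_1,\dots,B_r$. Thus every $P_r$ is a Gram process of rank $r$. We take $t=1$.

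For (M2), let $P_r$ be the projection onto the first $r$ columns of $\mathcal G_s$. For (M3), take the upper left block of this projection, with the matrix $A\oplus0$ in Eq. 6.

In all three cases, $(P_1,\dots,P_M)$ stays in the closed set where every increment is positive semidefinite of rank at most one. By the ergodic theorem, almost surely the occupation measure of each $P_r$ converges weakly to the posterior law of rank $r$. On such a path, the joint occupation measures are tight. Any of their limit points is the required coupling.

In particular, the posterior means satisfy $\mathbb E_RP\succeq\mathbb E_{R-1}P$. In (M1), the derivative of $\log\mathrm{BF}_R$ with respect to $X$ in a direction $E\succeq0$ is

$$\langle E,\ \mathbb E_RP-\mathbb E_{R-1}P\rangle/(2\sigma^2)\ge0 .$$

By Eqs. 12 and 13, the same argument applies to the derivative with respect to $A$ in (M2) and (M3). Monotonicity of $R^\star$ follows from the first statement of Corollary 1. ∎

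## S5. Proof of Theorem 3

Fix $t$ and $s$. Realize $\eta_r^{(k)}$ as the increments of $\sqrt2B_r$. Then Eq. 8 is the Euler scheme for Eq. 14, with the additional martingale increments $\epsilon\tau(\hat X^{(k)}-X)w_r^{(k)}$.

Stop the scheme and the diffusion when either leaves a fixed ball. Inside the ball, the drift is bounded and Lipschitz, and the additional martingale has variance $\mathcal O(K\epsilon^2)=\mathcal O(\epsilon)$. Doob's inequality and Gronwall's lemma show that the stopped processes differ by $o(1)$ in probability, uniformly on $[0,s]$. Since Eq. 14 does not explode, we can remove the stopping by enlarging the ball.

The matrix $\hat X^{(k)}$ is independent of $P_R^{(k)}$. Under the same stopping, $K^{-1}\sum_k\langle\hat X^{(k)}-X,P_R^{(k)}\rangle$ therefore has mean zero and variance $\mathcal O(1/K)$. It follows that, as $\epsilon\to0$,

$$\hat f_R(t)\to\frac1s\int_0^s\ell(P_R)\quad\text{in probability, for all }R\le M .$$

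Each $P_R$ is a Gram process of rank $R$, so this average converges almost surely to $f_R(t)$ as $s\to\infty$. For fixed $T$, there are finitely many temperatures. Finally, $f_R$ is continuous on $[0,1]$, so its trapezoidal sums converge to the integral in Eq. 4. ∎

## S6. Proof of Theorem 4

Let $x\ge12$ and $\mu\ge1$ be integers. Give the exponential priors the mean $\sqrt\mu$, and let all four entries of $X$ equal $x\mu$. Then $WH$ has the law of $\mu Y_R$, where $Y_R$ is a sum of $R$ i.i.d. matrices $wh^\top$, and $w,h\in\mathbb R^2$ have independent exponential entries of mean one. We have

$$q_R(\mu):=\mu^4p(X|R)=\mathbb E\prod_{i,j}k_\mu\big((Y_R)_{ij}\big),\qquad k_\mu(y)=\mu\,e^{-\mu y}\frac{(\mu y)^{x\mu}}{(x\mu)!}.$$

The function $k_\mu$ is the density of a gamma variable $\zeta$ with shape $x\mu+1$ and rate $\mu$. It satisfies

$$\mathbb E(\zeta-x)^2\le x+2,\qquad \mathbb E\,\zeta^{-3}\le Cx^{-3}.$$

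Here and below, $c$ and $C$ are positive absolute constants. If $Y_R$ has a density $\varphi_R$, then $q_R(\mu)$ is the mean of $\varphi_R$ at four independent copies of $\zeta$.

**Rank six.** Normalize $W\in\mathbb R^{2\times6}$ to have entries of mean one. Let $w_*$ be its largest entry. Let $\Delta$ be the largest absolute determinant among its three disjoint pairs of consecutive columns.

Given $W$, the columns of $Y_6$ are independent copies of $Wh$, where $h\in\mathbb R^6$ has density $e^{-\sum_rh_r}$ on the positive orthant. On the set $Wh=y$, we have $\sum_rh_r\ge y_1/w_*$, so

$$e^{-\sum_rh_r}\le e^{-y_1/(2w_*)}\,e^{-\sum_rh_r/2}.$$

We solve $Wh=y$ for the pair of coordinates that attains $\Delta$, and integrate over the other four. This shows that the density of $Wh$ is at most $16\Delta^{-1}e^{-y_1/(2w_*)}$.

For independent unit exponentials $\alpha_1,\dots,\alpha_4$, conditioning on the last three gives

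$$\mathbb P(|\alpha_1\alpha_4-\alpha_2\alpha_3|\le\varepsilon)\le\mathbb E\min(1,2\varepsilon/\alpha_4)\le C\varepsilon^{0.9}.$$

Hence $\mathbb P(\Delta\le\varepsilon)\le C\varepsilon^{2.7}$ and $\mathbb E\Delta^{-5/2}<\infty$. All moments of $w_*$ are finite, so Hölder's inequality yields

$$\varphi_6(y)\le256\,\mathbb E\big[\Delta^{-2}e^{-y_{11}/(2w_*)}\big]\le C\min(1,y_{11}^{-3}).$$

Consequently,

$$q_6(\mu)\le Cx^{-3}\quad\text{for all }\mu\ge1. \tag{15}$$

**Rank $x$.** We use the local limit theorem [22, Thm. 19.1]. For i.i.d. vectors with a finite non-singular covariance, if some partial sum has a bounded density, then the densities of the standardized sums converge uniformly to the Gaussian density.

The summands of $Y_R$ have entries of mean one. Their covariance is non-singular because $Y_6$ has a density, and this density is bounded. Therefore, for large $x$, we have $\varphi_x(y)\ge cx^{-2}$ whenever all four entries of $y$ are within $3\sqrt x$ of $x$. By Chebyshev's inequality, $|\zeta-x|\le3\sqrt x$ with probability at least $2/3$. Thus

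$$q_x(\mu)\ge cx^{-2}\quad\text{for all }\mu\ge1. \tag{16}$$

**Ranks one to five.** Put $g(\mu)=\max_{1\le R\le5}q_R(\mu)$. We need three properties of $g$.

First, for $\mu=1$, Markov's inequality for the fourth moment of the count $X_{11}$ gives $g(1)\le Cx^{-4}$.

Second, we have

$$k_\mu(y)=k_\mu(x)\,\exp\big(-\mu\,[\,y-x-x\log(y/x)\,]\big).$$

The bracket is non-negative, and Stirling's formula gives $c\sqrt{\mu/x}\le k_\mu(x)\le C\sqrt{\mu/x}$. Hence $k_{2\mu}\le Ck_\mu$ pointwise, and $g(2\mu)\le Cg(\mu)$.

Third, fix $x$ and consider $Y_1=wh^\top$ on the event

$$1\le w_1\le2,\qquad |w_2/w_1-1|\le\mu^{-1/2},\qquad |w_1h_j-x|\le\mu^{-1/2}\quad(j=1,2).$$

This event has probability at least $c_x\mu^{-3/2}$, where $c_x>0$ depends only on $x$. On it, each entry of $Y_1$ is within $(x+2)\mu^{-1/2}$ of $x$. For large $\mu$, each of the four factors $k_\mu$ is then at least $c_x'\mu^{1/2}$. Hence $q_1(\mu)\ge c_x''\mu^{1/2}$, and $g(\mu)\to\infty$.

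For large $x$, these three properties give a first power of two $\mu$ with $g(\mu)\ge x^{-5/2}$, and this $\mu$ satisfies $g(\mu)\le Cx^{-5/2}$. By Eqs. 15 and 16,

$$\frac{g(\mu)}{q_6(\mu)}\ge c\sqrt x,\qquad \frac{q_x(\mu)}{g(\mu)}\ge c\sqrt x .$$

We take $x$ large enough that $c\sqrt x\ge\kappa$, and set $R'=x$. ∎
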